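# Quails and Quarter Points: Monetary Policy and Communication with a Discrete Policy Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what happens in Bonomi and Uppal's model of monetary policy with strategic investors when the rate must come from a fixed set, such as the multiples of a quarter point. We keep their uniform shocks and rank institutions by their best equilibria. With at least two investors, a sufficiently coarse grid lets the central bank announce a rate and always deliver it, with no investment bias. A grid can also reverse their main prescription: for every welfare weight on stability, there are economies where the best central banker is "quailish" and overweights it. We then optimize over all closed sets of rates, in a limit with many strongly exposed investors and little late news. For a given banker and partitional communication, the optimal set is asymptotically an evenly spaced grid with an explicit step. When the banker is also chosen, the optimum in this limit is an extreme kite if the welfare weight is below one half, and an extreme quail if it is above.

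## 1 Introduction

> *The Federal Open Market Committee decided today to raise its target for the federal funds rate by 25 basis points to 1-1/4 percent.*
> (FOMC statement, June 30, 2004)

Bonomi and Uppal (2024), henceforth BU, study a central bank that dislikes surprising large investors. Each investor tilts her portfolio to pull the policy rate down. This biases policy, and it makes forward guidance coarse in the manner of Crawford and Sobel (1982). Their remedy, modelled on Rogoff (1985), is to appoint a *kite*, a banker who cares less about markets than society does.

The argument requires that a small portfolio change can buy a small rate change. Yet in BU's own case study, the Federal Reserve chooses among moves of 0, 25 and 50 basis points. Does the size of the step matter? If it does, which rates should be allowed, and who should choose among them?

First, we show that a grid can remove policy influence altogether. Once markets have positioned for an announced rate, a banker who cares about them is reluctant to move away from it. If the next rate is far enough away, neither late news nor the deviation of a single investor is likely to move her enough to matter. We give an explicit step size above which, with two or more investors, there is an equilibrium where every announcement is honored.

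Next, we derive the grid instead of assuming it. We consider a limit in which news arriving after guidance is small relative to earlier news and to BU's investment bias, but large relative to that bias divided by the number of investors. Across all closed sets of rates and all partition equilibria, the optimum for a given banker is asymptotically a grid. Its step is the range of the late news times her relative weight on the real economy.

Finally, we return to the appointment problem. With a continuum of rates, concern for markets is what investors exploit. On a grid, it is also what makes announcements stick, so society may want more of it. For every welfare weight and any number of investors from five upward, we find economies with a given grid where a *quail* beats every kite and the unbiased banker. When society also chooses the set of rates, the answer in our limit switches from an extreme kite to an extreme quail at a welfare weight of one half. Both reversals hold even if the quail's rivals can commit to any disclosure policy.

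The closest mechanism we know is that of Kolotilin, Li and Li (2013), where a receiver improves cheap talk by keeping only finitely many of her own decisions. Here the receivers are unrestricted, and the constraint falls on a later decision of the sender. The idea of limiting discretion to deter influence is due to Milgrom (1988). Restrictions on an informed policymaker are also studied by Athey, Atkeson and Kehoe (2005) and Alonso and Matouschek (2008), where they correct the policymaker's own temptation or bias. Our grid can help even when she shares society's preferences.

Existing theories of rate steps rest on adjustment costs (Eijffinger, Schaling and Verhagen, 1999; Guthrie and Wright, 2004) or on committee decision making (Gerlach-Kristen, 2004). Stein (1989) explains why announcements are coarse, and Vissing-Jorgensen (2020) stresses that the market expectations they create constrain later policy. To our knowledge, neither the optimal step below nor the case for a quail appears in this literature.

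## 2 Setting

The timing is BU's. The banker observes $\omega_1\sim U[-\phi_1,\phi_1]$ and sends a public message $m$. Then $N$ investors simultaneously choose positions $x_i\in\mathbb R$, with mean $\bar x$. The banker observes these and an independent shock $\omega_2\sim U[-\phi_2,\phi_2]$, and sets the rate $r$. Write $\omega=\omega_1+\omega_2$ and $\sigma_2^2=\phi_2^2/3$.

Investor $i$ receives $-\frac12(x_i-r)^2-\beta r$, with $\beta>0$. A banker of type $a\in[0,1)$ minimizes

$$L_a=(1-a)(r-\omega)^2+\frac aN\sum_i(r-x_i)^2 .$$

Society has weight $\alpha\in(0,1)$ and loss $\mathcal L=\mathbb E L_\alpha$, which is twice BU's. The banker is kitish if $a<\alpha$, unbiased if $a=\alpha$, and quailish if $a>\alpha$.

Our only change is that $r$ must lie in a nonempty closed set $R\subseteq\mathbb R$, fixed before any shock is drawn. Completing the square shows that the banker sets

$$r=\rho(s),\qquad s=(1-a)\omega+a\bar x,$$

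where $\rho(s)$ is the point of $R$ nearest to $s$. Ties have probability zero. We break them downward, so $\rho$ is nondecreasing and left-continuous.

For $R=\mathbb R$, BU (Propositions 3–5 and their proofs) show that investors choose $x_i=\mathbb E[\omega_1|m]-b(a)$, and that

$$\mathcal L=\big[\alpha(1-\alpha)+(a-\alpha)^2\big]\big(\sigma_2^2+b(a)^2+\hat\sigma_1^2\big),\qquad b(a)=\frac{a\beta}{(1-a)(N-a)}. \tag{1}$$

Here $\hat\sigma_1^2$ is the residual variance of $\omega_1$ after communication. Under cheap talk with $a>0$, messages correspond to intervals whose successive lengths differ by $4b(a)$.

The equilibria we construct are *partition equilibria*. These are pure-strategy perfect Bayesian equilibria in which each message is sent by an interval of states, possibly a single point.

Most of our lower bounds cover a much larger class. Following Bergemann and Morris (2016), call a joint law of $(\omega_1,x)$, independent of $\omega_2$, an *obedient outcome* if, with $r=\rho(s)$, the loss is finite and no investor gains by replacing $x_i$ with a function of $x_i$. Every equilibrium with finite loss is obedient. This holds whether strategies are pure or mixed, messages are public or private, and disclosure is committed or not.

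### 2.1 Market Surprises and Policy Influence

Given $(\omega_1,x)$, let $r_+$ and $r_-$ be the rates chosen at $\omega_2=\phi_2$ and $\omega_2=-\phi_2$. Their difference $J=r_+-r_-$ measures how far late news can move policy.

**Proposition 1 (Surprise Requires Influence).** *Let $a\in(0,1)$ and let $R$ be arbitrary. Every obedient outcome with $\mathcal L\le\min\{\alpha,1-\alpha\}K^2$, where $K>0$, satisfies*

$$0\le\frac4{\phi_2}\mathbb E[r\omega_2]\le\mathbb EJ\le\frac1\beta\Big[2\phi_2KN\,\frac{1-a}{a}+8(\phi_2+K)^2\Big].$$

All proofs are in the appendix. The banker sees positions and late news only through $s$, so a rate that responds to one responds to the other. When $\beta/N$ is large, society can keep its loss moderate only if the banker almost ignores markets or the rate almost ignores late news. BU explore the first route. A grid opens the second.

## 3 Interaction on a Grid

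Cut $[-\phi_1,\phi_1]$ into cells of equal length $h$; whenever we use a grid, $2\phi_1/h$ is an integer. Let $q$ be the midpoint of the cell containing $\omega_1$. Let $G_h$ be the doubly infinite grid of step $h$ through these midpoints.

The *kept-promise outcome* is $x_1=\dots=x_N=r=q$. Its loss is

$$\mathcal L_h=(1-\alpha)\Big(\sigma_2^2+\frac{h^2}{12}\Big).$$

### 3.1 First Best: The Grid Benchmark

Consider a planner who dictates positions after seeing $\omega_1$, and chooses a rate in $G_h$ after seeing $\omega_2$. Define

$$\phi^*=\frac{\alpha h}{2(1-\alpha)}.$$

**Proposition 2 (Grid Benchmark).** *The kept-promise outcome solves the planner's problem if and only if $\phi_2\le\phi^*$.*

On a grid, a surprise costs a whole step. When late news is small, it is never worth that price.

### 3.2 Communication

**Proposition 3 (Kept Promises).** *Let $R=G_h$ and $a\in(0,1)$.*

*(i) If $N\ge2$ and*

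$$h\ \ge\ \bar h(a):=2\phi_2\frac{1-a}{a}+\frac{8a\beta}{(N-2a)^2},$$

*then the kept-promise outcome arises in a partition equilibrium of the cheap-talk game.*

*(ii) Conversely, that outcome is obedient only if $h\ge2\phi_2(1-a)/a$ and $h\ge2a^2\beta/(N-a)^2$.*

The first term of $\bar h$ keeps late news from overturning the announcement. The second keeps an investor from overturning it, and is of order $\beta/N^2$, whereas BU's bias is of order $\beta/N$. To shift $\bar x$ by a fraction of a step, an investor must misplace her own portfolio by $N$ times as much, at a quadratic cost. Since investors then take announcements at face value, the banker has no reason to exaggerate.

Two consequences follow. An unbiased banker with $h\ge\bar h(\alpha)$ attains the planner's optimum for that grid, with as few as two investors. Moreover, $\mathcal L_h$ does not depend on $\phi_1$, while the cheap-talk loss (1) is unbounded in $\phi_1$. So for any $a>0$ and $N\ge2$, removing almost all rates raises welfare once early news is large enough.

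**Eight Banks.** Take $N=8$ and $\alpha=0.8$, and, in basis points, $\phi_1=62.5$, $\phi_2=12.5$ and $\beta=120$. With $R=\mathbb R$, an unbiased banker can only babble and the loss is about 928. Commitment to transparency lowers it to about 719. Since $\bar h(\alpha)=25$, the same banker on a quarter-point grid achieves about 20.8. No banker achieves this with $R=\mathbb R$: expression (1) exceeds 21 for $a\le0.3$, exceeds 30 on $[0.3,0.4]$, and exceeds 26 for $a\ge0.4$. These numbers are an illustration, not a calibration.

## 4 Choosing the Institution

Propositions 4 and 6 concern sequences of economies with $\alpha$ and $\phi_2$ fixed and

$$\phi_1\to\infty,\qquad \beta/N\to\infty,\qquad \beta/N^2\to0. \tag{C}$$

These conditions imply $N\to\infty$. Only ratios to $\phi_2$ matter. For example, an economy with $\beta$ and $\phi_1$ fixed and $\phi_2=N^{-3/2}$ satisfies (C) after a change of units.

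### 4.1 The Optimal Step

The set $R$ could contain intervals, clusters of nearby rates, or gaps of different lengths. In the limit, none of these improves on even spacing.

**Proposition 4 (Optimal Step).** *Fix $a\in(0,1)$ and let $h^*=2\phi_2(1-a)/a$. Along (C):*

*(i) The infimum of $\mathcal L$ over all sets $R$ and all partition equilibria converges to*

$$(1-\alpha)\Big(\sigma_2^2+\frac{h^{*2}}{12}\Big)=(1-\alpha)\sigma_2^2\Big[1+\Big(\frac{1-a}{a}\Big)^2\Big].$$

*Kept promises on grids with $h\to h^*$ attain this limit.*

*(ii) In every sequence attaining it, the length of the gap of $R$ that contains $\omega_1$ (zero if $\omega_1\in R$) converges in probability to $h^*$.*

By Proposition 1, announcements must almost never be overturned. A gap narrower than $h^*$ is compatible with this only if the banker delays announcing the higher rate until $\omega_1$ is well past the middle of the gap. Cheap talk rules out a systematic delay, so narrow gaps must be offset by wide ones, and convexity favors equal gaps. The step falls as $a$ rises, because a banker who is more anxious about markets can hold to a finer promise.

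### 4.2 Towards a Quailish Central Bank

We first take the grid as given.

**Proposition 5 (Quails).** *Fix $\alpha\in(0,1)$, $\phi_1$ and $R=G_h$. Suppose that one of the following holds:*

*(i) $N\ge5$, $\;h/2<\beta<(N-2)^2h/8$, and $\phi_2$ lies in a sufficiently small interval $(\phi^*,\phi^*+\bar\varepsilon)$;*

*(ii) $\phi^*<\phi_2<2\phi^*$ and, given $\phi_2$, $\beta/N$ is sufficiently large and $\beta/N^2$ sufficiently small.*

*Then every banker with $a$ close enough to one attains $\mathcal L_h$ in a cheap-talk equilibrium. Every obedient outcome under any banker with $a\le\alpha$ has $\mathcal L>\mathcal L_h$.*

Beyond $\phi^*$, society would occasionally like to break a promise, and an unbiased banker or a kite will do so. That possibility restores investors' influence, which costs more than the flexibility is worth. A quail keeps her word in the states where society would be tempted not to.

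Our last result lets society choose both the banker and the rates.

**Proposition 6 (Kites or Quails).** *Along (C):*

*(i) The infimum of $\mathcal L$ over all bankers, all sets $R$ and all obedient outcomes converges to*

$$\min\{\alpha,1-\alpha\}\,\sigma_2^2 ,$$

*and cheap-talk equilibria attain this limit.*

*(ii) Every sequence attaining it has $a\to0$ if $\alpha<1/2$, and $a\to1$ if $\alpha>1/2$.*

*(iii) If $R=\mathbb R$ is imposed, the infimum of (1) converges to $\alpha\sigma_2^2$ for every $\alpha$.*

The unconstrained first best shares late news between the economy and the markets, at a loss of $\alpha(1-\alpha)\sigma_2^2$. Under (C), investors' influence prevents any such sharing from paying off. A pure kite passes all the news to markets, at cost $\alpha\sigma_2^2$. An extreme quail on a fine grid leaves all of it with the economy, at cost $(1-\alpha)\sigma_2^2$. Society picks the cheaper option. When $\alpha>1/2$, the grid divides the lowest loss available in BU's model by $\alpha/(1-\alpha)$, even though its step tends to zero.

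## 5 Discussion

Whether a central banker should care less about markets than society does depends on the rates she is allowed to set. The analysis suggests that steps should be larger when more news arrives between guidance and decision, and when the financial sector is more concentrated.

The results have limits. We compare best equilibria, and a quail may also have poor ones. Investors deviate one at a time: Proposition 3(ii) with $N=1$ shows that a single large player would defeat an extreme quail. Propositions 4 and 6 are asymptotic, and Proposition 4 is proved only for partition equilibria. Finally, the distribution of $\omega_2$ matters here, unlike in BU. With unbounded late news, some announcements would be overturned and influence would not vanish exactly. We have not solved that case.

## A Appendix: Proofs

Throughout, $\|\cdot\|$ is the $L^2$ norm and $\mathbb E_2$ is expectation over $\omega_2$ given $(\omega_1,x)$. We write

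$$\mu=\mathbb E_2r,\qquad r^\circ=\tfrac12(r_++r_-),\qquad s_\pm=(1-a)(\omega_1\pm\phi_2)+a\bar x,$$

so that $r_\pm=\rho(s_\pm)$. If $\mathcal L\le\min\{\alpha,1-\alpha\}K^2$, then $\frac1N\sum_i\|r-x_i\|^2\le K^2$. Each of $\|r-\omega\|$, $\|r-\bar x\|$ and $\|r-s\|$ is then at most $K$.

**Proof of proposition 1.** Since $r$ is nondecreasing in $\omega_2$ and $|r-r^\circ|\le J/2$, we have $0\le\mathbb E_2[r\omega_2]\le\phi_2J/4$.

Let $\eta=a/(N(1-a))$, and let $r(u)=\rho((1-a)(\omega_1+u)+a\bar x)$. Lowering $x_i$ by $d$ has the same effect on $s$ as lowering $\omega_2$ by $\eta d$. Given $(\omega_1,x)$, investor $i$'s loss from this deviation is therefore

$$\frac1{2\phi_2}\int_{-\phi_2-\eta d}^{\phi_2-\eta d}\Big[\tfrac12(x_i-d-r(u))^2+\beta r(u)\Big]du .$$

By left-continuity of $\rho$, its right derivative at $d=0$ is

$$\mu-x_i-\frac{\eta}{2\phi_2}J(\beta+r^\circ-x_i).$$

The bound $|\rho(s')-r|\le2|s'-s|+2|r-s|$ lets us differentiate under the expectation. The deviation can be made on any event determined by $x_i$, so obedience gives

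$$\mathbb E[\mu-x_i\mid x_i]\ \ge\ \frac{\eta}{2\phi_2}\,\mathbb E\big[J(\beta+r^\circ-x_i)\mid x_i\big]. \tag{2}$$

In a partition equilibrium, the same inequality holds conditional on $m$.

Distance to $R$ is 1-Lipschitz, so $J\le2(s_+-s_-)+2|r-s|$ and $\|J\|\le4\phi_2+2K$. Also $|r^\circ-x_i|\le J/2+|r-x_i|$. By Cauchy–Schwarz,

$$\frac1N\sum_i\mathbb E\big[J|r^\circ-x_i|\big]\le(4\phi_2+2K)(2\phi_2+2K)\le8(\phi_2+K)^2. \tag{3}$$

Take expectations in (2) and average over $i$. This gives $\beta\,\mathbb EJ\le2\phi_2K/\eta+8(\phi_2+K)^2$. ∎

**Proof of proposition 2.** Fix $(\omega_1,x)$ and a rate rule with values in $G_h$ that is nondecreasing in $\omega_2$. For $y\in G_h$, let $p_y$ be the conditional probability that $r>y$. Put

$$P=\sum_yp_y(1-p_y),\qquad T=\mathbb E_2(r-\omega_1)^2-(q-\omega_1)^2\ge0,\qquad V=\frac1N\sum_i(\mu-x_i)^2 .$$

Up to a constant, $r=h\sum_y\mathbf 1\{r>y\}$. Each event $\{r>y\}$ is an upper interval of values of $\omega_2$, so the indicators have nonnegative covariances. Hence

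$$\mathbb E_2[r\omega_2]=h\phi_2P,\qquad \mathbb E_2(r-\mu)^2\ge h^2P. \tag{4}$$

Expanding $L_w$ for any weight $w\in(0,1)$ yields

$$\mathbb E_2L_w\ \ge\ (1-w)\big[(q-\omega_1)^2+\sigma_2^2\big]+(1-w)T+wV+hP\big[wh-2(1-w)\phi_2\big]. \tag{5}$$

Given $x$, the planner's best rate rule is nondecreasing in $\omega_2$. If $\phi_2\le\phi^*$, then (5) with $w=\alpha$ gives $\mathcal L\ge\mathcal L_h$.

If $\phi_2>\phi^*$, then $(1-\alpha)(h/2+\phi_2)>h/2$. With positions at $q$, a rate other than $q$ is then strictly better with positive probability. ∎

**Proof of proposition 3.** (i) The banker announces $q$ and sets $r=\rho(s)$. After any message, investors believe that $\omega_1$ is uniform on the cell containing that message, and choose its midpoint.

Let $k=ah/2-(1-a)\phi_2$. The hypothesis says that $k\ge4a^2\beta/(N-2a)^2$. On path, $z:=s-q=(1-a)(\omega-q)$ satisfies $|z|\le h/2-k$, so $r=q$.

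The banker's expected loss is $(1-a)[(q-\omega_1)^2+\sigma_2^2]$. By (5) with $w=a$, no other message followed by an optimal rate choice gives less.

An investor who raises her position weakly raises the rate and cannot gain. Suppose she lowers it by $d>0$, and put $u=ad/N$. Let $D=q-\mathbb E\rho(q+z-u)$ be the expected cut. If $u\le k$, then $D=0$. We claim that $D\le2u$ for every $u$.

- If $u\ge h/2$, then $\rho(y)\ge y-h/2$ and $\mathbb Ez=0$ give $D\le u+h/2\le 2u$.
- If $u\le h/2$, the cut is at most one step, so $D=h\Pr(z\le u-h/2)$. The law of $z$ is symmetric and unimodal. Its distribution function is thus convex on $[-h/2,0]$, with end values $0$ and $1/2$. Hence $D\le u$.

By Jensen's inequality, for $u>k$ her loss rises by at least

$$\tfrac12(d-D)^2-\beta D\ \ge\ \frac{(N-2a)^2}{2a^2}u^2-2\beta u\ \ge\ 0 .$$

(ii) For $r=q$ to hold almost surely we need $(1-a)(h/2+\phi_2)\le h/2$, which is the first condition. Lowering a position by $Nh/a$ cuts the rate by exactly $h$. This is unprofitable only if $\frac12h^2(N/a-1)^2\ge\beta h$, which is the second. ∎

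**Proof of proposition 4.** Along (C), $\bar h(a)\to h^*$. The step $h=2\phi_1/\lfloor2\phi_1/\bar h(a)\rfloor$ satisfies $h\ge\bar h(a)$ and $h\to h^*$, so Proposition 3 gives attainment.

For the lower bound, take any sequence of partition equilibria with bounded loss. Here $\mu$, $J$ and $\bar x$ are functions of $t=\omega_1$. Proposition 1 gives $\mathbb EJ\to0$ and $\mathbb E[r\omega_2]\to0$. Therefore

$$\mathcal L\ge(1-\alpha)\big[\sigma_2^2+\mathbb E(\mu-\omega_1)^2\big]-o(1). \tag{6}$$

*Step 1: the banker's incentives.* Let $U(t)$ be her expected loss in state $t$. Its mean is bounded along the sequence. The function $U(t)-(1-a)t^2$ is a minimum, over messages and rate rules, of affine functions of $t$. It is thus concave, with supergradient $-2(1-a)\mu(t)$. So $\mu$ is nondecreasing and

$$U(t')-U(t)=2(1-a)\int_t^{t'}(\tau-\mu(\tau))\,d\tau . \tag{7}$$

*Step 2: investors' incentives.* Apply (2) conditional on $m$, drop the term $\beta J\ge0$, and use (3). Since $\eta\to0$, we get $\mathbb E(\bar x-\mathbb E[\mu|m])^+\to0$.

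On the interval $I$ of states that send $m$, positions are fixed and $\mu'=J/(2\phi_2)$ almost everywhere. Hence

$$|\mu-\mathbb E[\mu|m]|\le\frac{|I|\,\mathbb E[J|m]}{2\phi_2}.$$

The right side tends to zero in probability, because $\mathbb E|I|^2/12\le\|\omega_1-\bar x\|^2$ is bounded. Thus $(\bar x-\mu)^+\to0$ in probability.

We can therefore choose $\delta\to0$ with $\delta\phi_1\to\infty$, and compact sets $\Gamma$ of states with probability tending to one, on which $\mu$ is continuous and

$$J\le\delta,\qquad\bar x\le\mu+\delta,\qquad|\mu-t|\le1/\delta,\qquad U\le1/\delta .$$

*Step 3: a constraint on each rate increase.* Put $t_0=\min\Gamma$ and $\bar t=\max\Gamma$. Define

$$t_j=\min\{t\in\Gamma:\mu(t)\ge\mu(t_{j-1})+2\delta\}$$

for as long as this set is nonempty, ending at $t_n$. Write

$$\mu_j=\mu(t_j),\qquad g_j=\mu_j-\mu_{j-1},\qquad c_j=\tfrac12(\mu_j+\mu_{j-1}),\qquad e_j=t_j-c_j .$$

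The rate $r_-(t_j)$ lies in $[\mu_j-\delta,\mu_j]$. It exceeds $r_-(t_{j-1})\in R$ and is at least as close to $s_-(t_j)$. This gives the left inequality below. The right one follows from $\bar x\le\mu+\delta$ and $(1-a)\phi_2=ah^*/2$:

$$c_j-\delta\ \le\ s_-(t_j)\ \le\ c_j+(1-a)e_j+\tfrac a2(g_j-h^*)+\delta . \tag{8}$$

Let $\kappa=(1-a)h^*/(6a)$. By (8), $2\kappa e_j\ge h^*(h^*-g_j)/6-O(\delta)$, uniformly in $j$. Consequently

$$(e_j+\kappa)^2+\frac{g_j^2}{12}\ \ge\ \kappa^2+\frac{h^{*2}}{12}+e_j^2+\frac{(g_j-h^*)^2}{12}-O(\delta). \tag{9}$$

*Step 4: summation.* Let $\psi(y)=\min\{(y+\kappa)^2,M^2\}$, where $M^2/4=\kappa^2+h^{*2}/12+1$. Consider the average of $\psi$ over $[e_j-g_j/2,\,e_j+g_j/2]$.

If the cap does not bind there, the average equals the left side of (9). If it binds, the average is at least $M^2/4$. Indeed, the mean of $y^2$ over an interval with endpoints $\pm M$ and $v$ is $(M^2\pm Mv+v^2)/3\ge M^2/4$. In both cases the average is at least

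$$\kappa^2+\frac{h^{*2}}{12}+\Delta_j-O(\delta),\qquad\Delta_j=\min\Big\{1,\ e_j^2+\frac{(g_j-h^*)^2}{12}\Big\}.$$

Let $\nu(t)=\mu_j$ on $[t_j,t_{j+1})$, and $\nu(t)=\mu_n$ on $[t_n,\bar t]$. The function $t-\nu(t)$ has slope one, and at $t_j$ it drops from $e_j+g_j/2$ to $e_j-g_j/2$. Its values at $t_0$ and $\bar t$ are $O(1/\delta)$, and $\psi$ is bounded. Therefore

$$\int_{t_0}^{\bar t}\psi(t-\nu)\,dt=\sum_{j=1}^n\int_{e_j-g_j/2}^{e_j+g_j/2}\psi(y)\,dy+o(\phi_1).$$

On $\Gamma$ we have $|\mu-\nu|\le2\delta$. Since $\psi$ is bounded and Lipschitz, replacing $\nu$ by $\mu$ changes the left side by $o(\phi_1)$. Also $\sum_jg_j=2\phi_1+o(\phi_1)$, and (7) gives $\int_{t_0}^{\bar t}(t-\mu)\,dt=o(\phi_1)$. Integrating the inequality $(t-\mu)^2\ge\psi(t-\mu)-2\kappa(t-\mu)-\kappa^2$ over $[t_0,\bar t]$ now yields

$$\mathbb E(\mu-\omega_1)^2\ \ge\ \frac{h^{*2}}{12}+\frac1{2\phi_1}\sum_jg_j\Delta_j-o(1).$$

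Together with (6), this proves (i).

If the limit is attained, then $\sum_jg_j\Delta_j=o(\phi_1)$. So all but $o(\phi_1)$ of $[-\phi_1,\phi_1]$ is covered by intervals $[\mu_{j-1},\mu_j]$ with $e_j=o(1)$ and $g_j=h^*+o(1)$, uniformly. For these, (8) gives $s_-(t_j)=c_j+o(1)$, and the nearest point of $R$ is $c_j+h^*/2+o(1)$. Thus $R$ has no point within $h^*/2-o(1)$ of $c_j$, but has points within $o(1)$ of both $c_j\pm h^*/2$. This proves (ii). ∎

**Proof of proposition 5.** In both cases $\bar h(a)\to8\beta/(N-2)^2<h$ as $a\to1$. The claim about quails follows from Proposition 3.

Suppose the other claim fails. Then there is a sequence of obedient outcomes with $a\le\alpha$ and $\mathcal L\le\mathcal L_h$. Along it, $\varepsilon:=\phi_2-\phi^*\downarrow0$ in case (i), and $\beta/N\to\infty$ in case (ii). Pass to a subsequence with $a\to a_\infty$.

On the grid, $J\le2\phi_2+h$, and (4) gives $P\le J/(4h)$. By (5) with $w=\alpha$,

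$$(1-\alpha)\mathbb ET+\alpha\mathbb EV\le2(1-\alpha)h\,\varepsilon\,\mathbb EP. \tag{10}$$

We first show that

$$\mathbb ET+\mathbb EV\to0\quad\Longrightarrow\quad(1-a_\infty)\big(h/2+\lim\phi_2\big)\le h/2. \tag{11}$$

When $r\ne q$, we have

$$(r-\omega_1)^2-(q-\omega_1)^2\ge h\,(h-2|\omega_1-q|). \tag{12}$$

So $\mathbb ET\to0$ implies $\Pr(r\ne q)\to0$. As $J$ is bounded, $\mu-q\to0$ in probability. Since $(\bar x-\mu)^2\le V$, also $\bar x-q\to0$ in probability. Hence $s-q-(1-a_\infty)(\omega-q)\to0$ in probability. But $|s-q|\le h/2$ whenever $r=q$, and $\omega-q$ has support $[-h/2-\phi_2,\,h/2+\phi_2]$. This gives (11).

*Case (ii).* If $a_\infty>0$, Proposition 1 gives $\mathbb EP\to0$. Then (10), (11) and $a_\infty\le\alpha$ contradict $\phi_2>\phi^*$.

If $a_\infty=0$, then $\|s-\omega\|\to0$, so $r=\rho(\omega)$ with probability tending to one. Given $\omega_2$, the rounding error $\rho(\omega)-\omega$ is uniform on $[-h/2,h/2]$. As $\|r-\omega\|$ is bounded, it follows that $\mathbb E[r\omega_2]\to\sigma_2^2$. Also $\|r-\omega\|^2\ge h^2/12$. By (4), $\|r-x_i\|^2\ge h\,\mathbb E[r\omega_2]/\phi_2$ for every $i$. Hence

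$$\liminf\mathcal L\ge(1-\alpha)\frac{h^2}{12}+\frac{\alpha h\phi_2}{3}>\mathcal L_h,$$

where the last inequality is $\phi_2<2\phi^*$. This is a contradiction.

*Case (i).* Choose units with $h=1$. By (10) and (11), $a\to\alpha$. Then $s_+-s_-\to\alpha<1$. So eventually $J\in\{0,1\}$ and $|r^\circ-\mu|\le1/2$.

Pick an investor $i$ with $\|\mu-x_i\|^2\le\mathbb EV$, and put

$$\zeta^2=\mathbb E[(\mu-x_i)^2\mid x_i],\qquad\pi=\Pr(J=1\mid x_i).$$

Inequality (2) implies $(\beta-\frac12)\pi\le(1+2\phi_2/\eta)\zeta$, so $\pi=O(\zeta)$. Here and below, implied constants are deterministic and uniform along the sequence.

Let $z\le1/2$ be the distance from $x_i$ to the grid. When $J=0$, $\mu$ is a grid point, so $z(1-\pi)\le\zeta$. Hence $z\le\zeta+\pi/2=O(\zeta)$. When $J=1$, $P$ is at most the distance from $\mu$ to the grid, and so at most $z+|\mu-x_i|$. When $J=0$, $P=0$. Therefore

$$\mathbb E[P\mid x_i]\le z\pi+\zeta\sqrt\pi=O(\zeta^{3/2}).$$

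By Jensen's inequality, $\mathbb EP=O((\mathbb EV)^{3/4})$. Substituting in (10) gives

$$\mathbb EV=O(\varepsilon^4),\qquad\mathbb ET=O(\varepsilon^4),\qquad\Pr(J=1)=O(\mathbb E\zeta)=O(\varepsilon^2).$$

Now consider the event $\frac12-\frac\varepsilon2\le\omega_1-q\le\frac12-\frac\varepsilon4$, which has probability $\varepsilon/4$. On it, one of three things happens.

- $J=1$.
- $J=0$ and $r\ne q$. Then $T\ge\varepsilon/2$, by (12).
- $J=0$ and $r=q$. Then $\frac12\ge s_+-q\ge\frac12+\frac12(1-\alpha)\varepsilon+a(\bar x-q)$, where we used $a\le\alpha$. Since $\mu=q$, this gives $V\ge(1-\alpha)^2\varepsilon^2/4$.

By Markov's inequality, these three events have total probability $O(\varepsilon^2)$. This is a contradiction for small $\varepsilon$. ∎

**Proof of proposition 6.** With $a=0$ and $R=\mathbb R$, full revelation is an equilibrium and its loss is $\alpha\sigma_2^2$. Alternatively, let $a\to1$. Then $\bar h(a)\to0$ along (C), and Proposition 3 gives equilibria with loss tending to $(1-\alpha)\sigma_2^2$.

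For the lower bound, take any sequence of obedient outcomes with $\mathcal L\le\min\{\alpha,1-\alpha\}K^2$ for a fixed $K$. Pass to a subsequence with $a\to a_\infty\in[0,1]$.

*Case $a_\infty>0$.* Proposition 1 gives $\mathbb E[r\omega_2]\to0$. Hence

$$\mathcal L\ge(1-\alpha)\big(\sigma_2^2+\|r-\omega_1\|^2\big)+\alpha\|r-\bar x\|^2-o(1),$$

and $\liminf\mathcal L\ge(1-\alpha)\sigma_2^2$.

Suppose that $\mathcal L\to(1-\alpha)\sigma_2^2$. Then $r-\omega_1\to0$ and $\bar x-\omega_1\to0$ in $L^2$. So $s$ differs from $\omega_1+(1-a)\omega_2$ by a term vanishing in $L^2$, and

$$\operatorname{dist}(s,R)=|r-s|\to(1-a_\infty)|\omega_2|\quad\text{in probability}.$$

On the other hand, $\operatorname{dist}(\omega_1,R)\le|r-\omega_1|\to0$ in probability. The laws of $\omega_1$ and $\omega_1+(1-a)\omega_2$ are within $\phi_2/\phi_1$ of each other in total variation. So $\operatorname{dist}(s,R)\to0$ in probability as well. This forces $a_\infty=1$.

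*Case $a_\infty=0$.* Here $\|s-\omega\|\le2aK\to0$. Choose $\delta\to0$ with $\Pr(|s-\omega|>\delta)\to0$. When $|s-\omega|\le\delta$, monotonicity gives $|r-\rho(\omega)|\le\rho(\omega+\delta)-\rho(\omega-\delta)$. Put $\phi=\phi_1+\phi_2$. Integrating over $\omega_1$,

$$\mathbb E\big[\rho(\omega+\delta)-\rho(\omega-\delta)\big]\le\frac{\delta}{\phi_1}\big[\rho(\phi+\delta)-\rho(-\phi-\delta)\big]=O(\delta).$$

The last step uses $|\rho(y)|\le2|y|+\operatorname{dist}(0,R)$ and $\operatorname{dist}(0,R)\le\|r\|\le K+\phi$. Thus $r-\rho(\omega)\to0$ in probability. It is bounded in $L^2$, because $|\rho(\omega)-\omega|\le|r-\omega|$, so it also tends to zero in $L^1$.

Next, $\mathbb E[\omega_2|\omega]=0$ whenever $|\omega|\le\phi_1-\phi_2$. Therefore

$$\big|\mathbb E[(\rho(\omega)-\omega)\omega_2]\big|\le K\phi_2\Pr(|\omega|>\phi_1-\phi_2)^{1/2}\to0 .$$

It follows that $\mathbb E[r\omega_2]\to\sigma_2^2$. Since $\bar x$ is independent of $\omega_2$, Cauchy–Schwarz gives $\sigma_2\|r-\bar x\|\ge\mathbb E[r\omega_2]$. Hence $\liminf\mathcal L\ge\alpha\sigma_2^2$.

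The two cases prove (i). If $\alpha<1/2$, only the second is compatible with attaining the limit. If $\alpha>1/2$, only the first is, and it then requires $a_\infty=1$. This proves (ii).

Finally, (1) is at least $\alpha(1-\alpha)(a\beta/N)^2$. With $R=\mathbb R$, a bounded loss therefore requires $a\to0$, and then (1) is at least $\alpha\sigma_2^2-o(1)$. The pure kite attains this bound, which proves (iii). ∎
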